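# The Newton Path of Multiple Shooting for Random Initial Data with Application to Ill-Conditioned Boundary Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Newton method follows the Newton path, which may break off at a singular Jacobian. In this paper it is asked whether additional shooting nodes can prevent such a breakdown. The problems considered have a bounded smooth nonlinearity and linear boundary conditions. It is shown that independent random values at many nodes turn the Newton path into a deterministic homotopy in which the nonlinearity is smoothed. For sufficiently weakly nonlinear problems of rank defect one under a Landesman–Lazer condition, this yields global convergence. For almost every admissible right-hand side, any continuous initial guess, disturbed by sufficiently strong normal noise along the null function, has a Newton path without singular Jacobians. The probability of failure is exponentially small in the number of nodes. The statement is false for every other nondegenerate distribution of the noise, and its analogue for rank defect two is false for all of them.

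## 1. Introduction

Multiple shooting is widely held to tolerate worse initial data than single shooting. The supporting theory (Weiss [17], Albersmeyer/Diehl [1]) compares local domains and rates of convergence. Far from a solution, however, the damped Newton method meets a different obstacle, namely singular Jacobians. The notations used below follow Deuflhard [6].

Consider the two-point boundary value problem

$$y'=L(x)y+\varepsilon g(x,y),\qquad Ay(0)+By(1)=\varepsilon c,\qquad y:[0,1]\to\mathbb R^n, \tag{1.1}$$

with $0<\varepsilon\le1$. The parameter $\varepsilon$ need not be small before § 4. With the nodes $x_j=(j-1)h$, $h=1/(m-1)$, the *multiple shooting equations* $F(s)=0$ for $s=(s_1,\dots,s_{m-1})$ are given by

$$\begin{aligned}F_j&:=y(x_{j+1};x_j,s_j)-s_{j+1},\qquad j=1,\dots,m-2,\\ F_{m-1}&:=As_1+By(1;x_{m-1},s_{m-1})-\varepsilon c .\end{aligned} \tag{1.2}$$

Here $y(\cdot\,;x_j,s_j)$ solves the differential equation with the value $s_j$ at $x_j$. Let $J$ denote the Jacobian of $F$. The *Newton path* of the initial data $s^0$ is defined by

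$$F(s(\mu))=\mu F(s^0),\qquad s(1)=s^0, \tag{1.3}$$

where $\mu$ decreases from 1 to 0. In [6] this curve is obtained by intersecting the level sets of all linearly scaled residual norms, and the damped Newton method appears as its Euler discretization. The path will be called *regular* if it is continuous on $[0,1]$ and $J$ is nonsingular along it. A regular path ends at a solution.

The global convergence theory of damping strategies presupposes nonsingular Jacobians along the path (see [6, 7] and Potschka [14]). Without this assumption the iterates may converge to a singular point (Kratzer [10]). The methods of Branin [4], Smale [15], and Chow/Mallet-Paret/Yorke [5] pass such points by letting the homotopy parameter reverse its direction.

The purpose of this paper is to answer the following question: *can the insertion of nodes remove the singular Jacobians from the Newton path itself?* For a continuous starting trajectory it cannot, since the path is then independent of the nodes. For very rough data it can, and no earlier result of this kind seems to be known. Such data are not covered by the mesh independence principle [2], which concerns discretizations of one fixed initial function.

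In § 2 the Newton path of random data is shown to approach a smoothing homotopy. Such homotopies are constructed deliberately in global optimization (Piela/Kostrowicki/Scheraga [13], Moré/Wu [12]). Here one arises although neither the equations nor the method are changed. Two consequences for general $\varepsilon$ are drawn in § 3. *The main results are Theorems 4.2 and 4.4.* They state that normal noise makes the path regular for weakly nonlinear Landesman–Lazer problems of rank defect one, and that neither the normal distribution nor the rank defect can be altered. The first of them uses a fact known from scale-space filtering: Gaussian smoothing in one variable creates no new zeros (Babaud et al. [3], Yuille/Poggio [18]). In § 5 the path is followed by a number of damped Newton steps which is independent of $m$ and $\varepsilon$. Examples are given in § 6.

## 2. An Averaged Form of the Newton Path

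In this paragraph (1.3) is reduced to $n$ equations, whose limit for $m\to\infty$ is then determined. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbb E$ is the expectation.

(2.1) **Standard Assumptions.**

I. *$L$ is continuous. The function $g\in C^2([0,1]\times\mathbb R^n)$ is bounded together with its first and second derivatives.*

II. *The initial data are $s_j^0=\eta(x_j)+D(x_j)\xi_j$. Here $\eta$ is a continuous vector function, $D$ is a continuous matrix function, and the $\xi_j$ are independent copies of a random vector $\xi$.*

Let $Y(x):=\eta(x)+D(x)\xi$. The letters $C,\kappa$ denote positive constants, not always the same, which are independent of $m$ and $\varepsilon$. A statement is said to hold *with high probability* if its probability is at least $1-Ce^{-\kappa m}$. For a function of $(\zeta,\mu)$, the derivative with respect to $\zeta$ is denoted by $\partial$.

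**a) Exact Reduction.** Let $G_j$ be the derivative of $y(x_{j+1};x_j,s_j)$ with respect to $s_j$. By [6, Lemma 5.1], $J(s)$ is nonsingular if and only if

$$E(s):=A+BG_{m-1}\cdots G_1$$

is nonsingular. Let $y^0$ be the piecewise trajectory belonging to $s^0$. Let $z_m(x;\zeta,\mu)$ be the continuous solution of

$$z'=Lz+\varepsilon\,[\,g(x,z+\mu y^0(x))-\mu g(x,y^0(x))\,],\qquad z(0)=\zeta, \tag{2.2}$$

and put

$$K_m(\zeta,\mu):=A\zeta+Bz_m(1;\zeta,\mu)-(1-\mu)\varepsilon c .$$

**Lemma 2.1.** *$F(s)=\mu F(s^0)$ holds if and only if, for some $\zeta$,*

$$s_j=z_m(x_j;\zeta,\mu)+\mu s_j^0\quad\text{for all } j,\qquad K_m(\zeta,\mu)=0. \tag{2.3}$$

*In this case $E(s)=\partial K_m(\zeta,\mu)$.*

*Proof.* Let $y$ be the piecewise trajectory belonging to $s$. On each subinterval $z:=y-\mu y^0$ satisfies the differential equation (2.2). The first $m-2$ blocks of $F(s)=\mu F(s^0)$ say that $z$ has no jumps. The last block says that $K_m(z(0),\mu)=0$. The variational equation of (2.2) coincides with that of (1.1) along $y$. Hence $\partial z_m(1)=G_{m-1}\cdots G_1$. ◊

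*Remark.* One has $K_m(0,1)=0$, and $K_m(\cdot,0)$ is the single shooting function. If $y^0$ is continuous, then $K_m$ does not depend on the nodes. Multiple and single shooting then have the same path and break down at the same $\mu$.

**b) Averaging.** By (2.3) the path removes the roughness of the data only in proportion to $\mu$. Meanwhile the differential equation samples $g$ at scattered points. Accordingly, let

$$\bar g(x,z,\mu):=\mathbb E\,[\,g(x,z+\mu Y(x))-\mu g(x,Y(x))\,],$$

and define $z(x;\zeta,\mu)$ and the *averaged homotopy* $K$ by

$$\begin{aligned}&z'=Lz+\varepsilon\bar g(x,z,\mu),\qquad z(0)=\zeta,\\ &K(\zeta,\mu):=A\zeta+Bz(1;\zeta,\mu)-(1-\mu)\varepsilon c.\end{aligned} \tag{2.4}$$

Then $K$ and $\partial K$ are continuous, $K(0,1)=0$, and $K(\cdot,0)=K_m(\cdot,0)$.

A *test function* is a function $\theta:[0,1]\times\mathbb R^n\to[-1,1]$ with Lipschitz constant at most 1. Let

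$$d_m:=\sup\Big|\int_0^x\big[\theta(t,y^0(t))-\mathbb E\,\theta(t,Y(t))\big]\,dt\Big|,$$

where the supremum extends over all test functions, all $x\in[0,1]$, and all $\varepsilon\in\,]0,1]$. The next lemma is an averaging principle of a familiar type (compare Khas'minskii [9]).

**Lemma 2.2.** *Let (2.1) be assumed.*

a) *For every $\delta>0$ one has $d_m\le\delta$ with high probability.*

b) *For $\zeta$ in a bounded set and $x,\mu\in[0,1]$,*

$$\|z_m-z\|+\|K_m-K\|+\|\partial K_m-\partial K\|\le C\varepsilon d_m .$$

*If $L=0$, this holds uniformly for all $\zeta\in\mathbb R^n$.*

*Proof.* a) Choose $M$ with $\operatorname{Prob}(\|\xi\|>M)\le\delta$, and call an index $j$ bad if $\|\xi_j\|>M$. For $\|\xi\|\le M$ all values $Y(t)$ lie in a compact ball $Z_0$. By the Arzelà–Ascoli theorem, finitely many test functions $\theta_i$ form a $\delta$-net for all test functions on $[0,1]\times Z_0$. By Hoeffding's inequality [8], each sum

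$$h\sum_{j\le l}\big[\theta_i(x_j,s_j^0)-\mathbb E\,\theta_i(x_j,Y(x_j))\big],\qquad l\le m-1,$$

exceeds $\delta$ in modulus with probability at most $2e^{-\delta^2/(2h)}$. Likewise, the fraction of bad indices exceeds $2\delta$ with probability at most $e^{-2\delta^2/h}$.

With high probability none of these $O(m)$ events occurs. The corresponding sums are then bounded by $9\delta$ for every test function. If $j$ is not bad, then $\|y^0(t)-s_j^0\|\le Ch$ on $[x_j,x_{j+1}[$. Moreover, $Y$ is equicontinuous for $\|\xi\|\le M$. Passing from sums to integrals therefore costs at most $6\delta+o(1)$. Thus $d_m\le16\delta$ for large $m$, and $\delta$ was arbitrary.

b) Put $\Psi:=\partial z$ and $\Psi_m:=\partial z_m$. For the $\zeta$ in question, $z$ and $\Psi$ are uniformly Lipschitz in $x$, and $\Psi$ is uniformly bounded. Hence the components of

$$g(t,z(t)+\mu y)-\mu g(t,y)\qquad\text{and}\qquad g_y(t,z(t)+\mu y)\Psi(t),$$

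as functions of $(t,y)$, are bounded multiples of test functions. Subtraction of the integral equations gives

$$\begin{aligned}\|z_m-z\|(x)&\le C\int_0^x\|z_m-z\|\,dt+C\varepsilon d_m,\\ \|\Psi_m-\Psi\|(x)&\le C\int_0^x\big(\|\Psi_m-\Psi\|+\|z_m-z\|\big)\,dt+C\varepsilon d_m .\end{aligned}$$

The assertion follows from Gronwall's lemma. ◊

Let $H(\zeta,\mu)$ and $\partial H$ be continuous. A *regular branch* of $H$ is a continuous curve $\zeta(\mu)$ of zeros along which $\partial H$ is nonsingular. The following standard perturbation result will be used repeatedly.

**Lemma 2.3.** *Let $\zeta(\mu)$ be a regular branch of $H$ on a compact interval, with $\|(\partial H)^{-1}\|\le\beta$ along it. Let $r>0$ be so small that $\|\partial H(\zeta,\mu)-\partial H(\zeta(\mu),\mu)\|\le1/(4\beta)$ in the tube $\|\zeta-\zeta(\mu)\|\le r$. Let $\tilde H$ and $\partial\tilde H$ be continuous, and let*

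$$\|\tilde H-H\|\le r/(2\beta),\qquad\|\partial\tilde H-\partial H\|\le1/(4\beta)$$

*hold in the tube over some subinterval. Over this subinterval the zeros of $\tilde H$ in the tube form a regular branch $\tilde\zeta(\mu)$, along which*

$$\|(\partial\tilde H)^{-1}\|\le2\beta,\qquad\|\tilde\zeta(\mu)-\zeta(\mu)\|\le2\beta\,\|\tilde H(\zeta(\mu),\mu)\|. \tag{2.5}$$

*Proof.* The map $\zeta\mapsto\zeta-\partial H(\zeta(\mu),\mu)^{-1}\tilde H(\zeta,\mu)$ sends the ball $\|\zeta-\zeta(\mu)\|\le r$ into itself. Its derivative has norm at most $1/2$, and it depends continuously on $\mu$. The contraction principle yields all assertions. ◊

## 3. Convergence Results

In this paragraph $\varepsilon$ is fixed, say $\varepsilon=1$. A zero $(\zeta^*,\mu^*)$ of $K$ is called a *turning point* if, in some neighborhood, it is the only zero with $\mu\le\mu^*$.

**Theorem 3.1.** *Let (2.1) be assumed.*

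a) *Let $K$ have a regular branch on $[0,1]$ with $\zeta(1)=0$. Then, with high probability, the Newton path is regular and ends at the solution $y^*$ of (1.1) with $y^*(0)=\zeta(0)$.*

b) *Let $K$ have a regular branch on $]\mu^*,1]$ with $\zeta(1)=0$ which tends to a turning point $(\zeta^*,\mu^*)$, where $0<\mu^*<1$. Then, with high probability, the Newton path is not regular.*

*Proof.* a) By Lemma 2.2, Lemma 2.3 applies to $H=K$ and $\tilde H=K_m$ with high probability. Since $K_m(0,1)=0$ and $K_m(\zeta(0),0)=0$, (2.5) shows that both ends of the branch are unchanged. Lemma 2.1 gives the result.

b) Choose a closed ball $Z$ around $\zeta^*$ and then a small $\delta>0$ with the following properties. The point $\zeta(\mu^*+\delta)$ is interior to $Z$. The function $K$ has no zero on the bottom $Z\times\{\mu^*-\delta\}$ or on the lateral surface of the cylinder $Z\times[\mu^*-\delta,\mu^*+\delta]$.

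With high probability $K_m$ has no zero on these compact sets either. By Lemma 2.3 with small $r$, the branch of $K_m$ starting at $(0,1)$ enters the cylinder through its top. It therefore cannot be continued to $\mu^*-\delta$. ◊

*Remark.* In both cases the outcome is practically deterministic. In case a), exponentially many independent restarts are needed before a Newton path is likely to reach a second solution, however many solutions there are.

Normal noise also makes the path insensitive to small ripples in $g$, even if these dominate the Jacobian.

**Theorem 3.2.** *Let $\xi$ be standard normal in $\mathbb R^n$, and let $D(x)$ be nonsingular for all $x$. Let the hypotheses of Theorem 3.1 a) hold for $g=g_0$, with end point $y^*$. Then there is a constant $C_0$ with the following property. Let $g=g_0+g_1$ satisfy I, with $\|g_1\|\le\tau$ everywhere and $0<\tau\le1/C_0$. With high probability the Newton path for $g$ exists on $[C_0\tau,1]$, has nonsingular Jacobians there, and satisfies*

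$$\|s_j(\mu)-y^*(x_j)\|\le C_0\,\mu\,(1+\|\xi_j\|).$$

*The derivatives of $g_1$ affect only the constants in the probability bound.*

*Proof.* Let the index 0 refer to $g_0$. Differentiation of the normal density gives

$$\frac{\partial}{\partial z}\,\mathbb E\,g_1(x,z+\mu Y)=\mu^{-1}\,\mathbb E\big[g_1(x,z+\mu Y)\,\xi^T\big]D(x)^{-1}=O(\tau/\mu).$$

For $\mu\ge\tau$, Gronwall's lemma yields $z-z_0=O(\tau)$, $K-K_0=O(\tau)$, and $\partial K-\partial K_0=O(\tau/\mu)$, with constants independent of $g_1$. By Lemma 2.2 the same bounds hold for $z_m$ and $K_m$ on bounded sets with high probability.

For large $C_0$, Lemma 2.3 applies to $K_0$ and $K_m$ on $[C_0\tau,1]$, and the branch moves by $O(\tau)$. Since $K_0$ and $z_0$ are continuously differentiable in $(\zeta,\mu)$, one has $z_0(x;\zeta(\mu),\mu)=y^*(x)+O(\mu)$. The estimate now follows from (2.3). ◊

## 4. Application to Ill-Conditioned Boundary Value Problems

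Let $W'=LW$, $W(0)=I$, and $E_0:=A+BW(1)$. Then $E(s)=E_0+O(\varepsilon)$ for all $s$. If $E_0$ is singular and $\varepsilon$ is small, the Jacobian is therefore nearly singular at every iterate.

Variation of constants in (2.4) gives $z=W\zeta+O(\varepsilon)$ and $\partial z=W+O(\varepsilon)$. Hence, uniformly for $\zeta\in\mathbb R^n$ and $\mu\in[0,1]$,

$$K=E_0\zeta+\varepsilon V+O(\varepsilon^2),\qquad\partial K=E_0+\varepsilon\,\partial V+O(\varepsilon^2), \tag{4.1}$$

where

$$V(\zeta,\mu):=BW(1)\int_0^1W(x)^{-1}\bar g(x,W(x)\zeta,\mu)\,dx-(1-\mu)c .$$

**a) Case of Rank Defect One.** The following assumptions are added to (2.1).

III. *$E_0$ has rank $n-1$.*

Let $v,w$ be unit vectors with $E_0v=0$ and $w^TE_0=0$. Define the *null function* $\varphi(x):=W(x)v$, and put $\psi(x)^T:=w^TBW(1)W(x)^{-1}$. For continuous $u:[0,1]\to\mathbb R^n$ let

$$\Gamma(p;u):=\int_0^1\psi(x)^Tg\big(x,u(x)+p\varphi(x)\big)\,dx,\qquad\Gamma(p):=\Gamma(p;0),\qquad\gamma:=w^Tc .$$

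IV. *There are numbers $\Gamma_-<\Gamma_+$ such that $\Gamma(p;u)\to\Gamma_\pm$ as $p\to\pm\infty$, for every continuous $u$.*

The inequality $\Gamma_-<\gamma<\Gamma_+$ is the solvability condition of Landesman/Lazer [11]. No monotonicity is assumed, and $\Gamma'$ may change its sign infinitely often.

The geometric fact behind the next lemma is the one known from [3, 18].

**Lemma 4.1.** *Let I, III, IV be assumed. Let $\xi$ be a standard normal scalar and $U(p,\rho):=\mathbb E\,\Gamma(p+\rho\xi)$. There is a null set $\mathcal N\subset\mathbb R$, depending only on $\Gamma$, with the following property. If $\gamma\in\,]\Gamma_-,\Gamma_+[\,\setminus\mathcal N$ and $R>0$, then every simple zero of $U(\cdot,R)-\gamma$ lies on a regular branch $p(\rho)$ of $U-\gamma$ on $[0,R]$.*

*Proof.* $U$ is continuously differentiable. For $\rho>0$ it is smooth and satisfies the heat equation in the form

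$$U_\rho=\rho\,U_{pp}. \tag{4.2}$$

Let $\mathcal N$ consist of the critical values of $\Gamma$ and those of $U$ on $\rho>0$. It is a null set by Sard's theorem.

Continue the given zero to a regular branch on a maximal interval $]\rho^*,R]$ with $\rho^*\ge0$. The branch is bounded, since $U(p,\rho)\to\Gamma_\pm$ as $p\to\pm\infty$, uniformly for $\rho\le R$. It thus accumulates at a point $(p^*,\rho^*)$ with $U=\gamma$.

Suppose that $\rho^*>0$. Then $U_p(p^*,\rho^*)=0$ by maximality, and so $U_\rho(p^*,\rho^*)\neq0$. Near this point the level set is a graph $\rho=\varrho(p)$. By (4.2),

$$\varrho'(p^*)=0,\qquad\varrho''(p^*)=-U_{pp}/U_\rho=-1/\rho^*<0 .$$

Hence the level set has no nearby points with $\rho>\rho^*$, which is a contradiction.

Thus $\rho^*=0$. Since $\gamma\notin\mathcal N$, one has $\Gamma'(p^*)\ne0$, and the implicit function theorem extends the branch to $\rho=0$. ◊

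**Theorem 4.2.** *Let I, III, IV be assumed, and let $\gamma\in\,]\Gamma_-,\Gamma_+[\,\setminus\mathcal N$. Let $\eta$ be any continuous initial guess, and let*

$$s_j^0=\eta(x_j)+\sigma\,\xi_j\,\varphi(x_j) \tag{4.3}$$

*with independent standard normal scalars $\xi_j$. For every sufficiently large $\sigma$ there is an $\varepsilon_0>0$ such that, with high probability, the Newton path is regular for all $0<\varepsilon\le\varepsilon_0$. Along the path $\|E^{-1}\|\le C/\varepsilon$.*

*Proof.* 1) *Reduction to one equation.* Let $S:=I+(\varepsilon^{-1}-1)ww^T$, so that $\|S\|=1/\varepsilon$ and $SE_0=E_0$. Put $\hat K:=E_0\zeta+ww^TV$, which is independent of $m$ and $\varepsilon$. By (4.1) and Lemma 2.2,

$$\|SK_m-\hat K\|+\|S\,\partial K_m-\partial\hat K\|\le C(\varepsilon+d_m) \tag{4.4}$$

on bounded sets.

The range of $E_0$ is orthogonal to $w$. Hence $\hat K=0$ if and only if $\zeta=pv$ and $k(p,\mu):=w^TV(pv,\mu)=0$. At such a point $\partial\hat K$ is nonsingular if and only if $k_p\ne0$. Insertion of (4.3) gives

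$$k(p,\mu)=\mathbb E\,\Gamma(p+\mu\sigma\xi;\mu\eta)-[\,\mu\gamma_\sigma+(1-\mu)\gamma\,],\qquad\gamma_\sigma:=\mathbb E\,\Gamma(\sigma\xi;\eta). \tag{4.5}$$

It will be shown that, for large $\sigma$, $k$ has a regular branch on $[0,1]$ with $p(1)=0$.

2) *Large values of $\mu\sigma$.* As $\sigma\to\infty$, $\gamma_\sigma$ tends to $(\Gamma_-+\Gamma_+)/2$. For large $\sigma$ the bracket in (4.5) therefore stays in a fixed compact interval $\Lambda\subset\,]\Gamma_-,\Gamma_+[$.

The function $\Gamma(p;\mu\eta)$ is Lipschitz in $\mu$, uniformly in $p$. So the limits in IV are uniform for $u=\mu\eta$, $0\le\mu\le1$. Let $\Phi$ be the normal distribution function, and put

$$Q(t;\rho,\mu):=\mathbb E\,\Gamma(\rho t+\rho\xi;\mu\eta)=\int_{\mathbb R}\Gamma(\rho\tau;\mu\eta)\,\Phi'(\tau-t)\,d\tau .$$

Since $\Phi'$ and $\Phi''$ are bounded and integrable,

$$Q\to\Gamma_-+(\Gamma_+-\Gamma_-)\Phi(t),\qquad Q_t\to(\Gamma_+-\Gamma_-)\Phi'(t)\qquad(\rho\to\infty),$$

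uniformly in $t$ and $\mu$. Hence there are $T$ and $R$, independent of $\sigma$, such that for $\rho\ge R$ the function $Q$ lies below $\Lambda$ for $t\le-T$, lies above $\Lambda$ for $t\ge T$, and satisfies $Q_t>0$ for $|t|\le T$.

It follows that $k(\cdot,\mu)$ has exactly one zero for each $\mu\in[R/\sigma,1]$, and that this zero is simple. These zeros form a regular branch, and $p(1)=0$ because $k(0,1)=0$. The choice $\mu=0$ in $Q$ shows that $U(\cdot,R)-\gamma$ has a simple zero, too.

3) *Small values of $\mu\sigma$.* By Lemma 4.1, $U-\gamma$ has a regular branch on $[0,R]$. Uniformly for $p\in\mathbb R$ and $0\le\rho\le R$,

$$k(p,\rho/\sigma)=U(p,\rho)-\gamma+O(R/\sigma),\qquad k_p(p,\rho/\sigma)=U_p(p,\rho)+O(R/\sigma).$$

For large $\sigma$, Lemma 2.3 yields a regular branch of $k$ on $[0,R/\sigma]$. It joins the branch from 2), since the zero at $\mu=R/\sigma$ is unique.

4) Fix such a $\sigma$. Then $p(\mu)v$ is a regular branch of $\hat K$ on $[0,1]$. By (4.4), Lemma 2.3 applies to $\hat K$ and $SK_m$ as soon as $\varepsilon$ and $d_m$ are below a fixed bound. The resulting branch starts at $(0,1)$, because $K_m(0,1)=0$. By Lemmas 2.1 and 2.2 a), the Newton path is regular with high probability. Finally, $E^{-1}=(S\,\partial K_m)^{-1}S$ has norm at most $2\beta/\varepsilon$ by (2.5). ◊

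**b) Other Distributions and Rank Defect Two.** The limits of Theorem 4.2 already appear in the problem

$$y'=\varepsilon g(y),\qquad y(1)-y(0)=\varepsilon c,\qquad s_j^0=\eta(x_j)+\sigma\xi_j . \tag{4.6}$$

Here $E_0=0$, so the rank defect is $n$. For $n=1$ one may take $\varphi=\psi=1$ and $\Gamma=g$.

For an arbitrary random $n$-vector $\xi$ let $U(p,\rho):=\mathbb E\,g(p+\rho\xi)$. This function is called *blocked* if there are $R,\delta>0$ such that no continuous $p:[0,R]\to\mathbb R^n$ satisfies $\|U(p(\rho),\rho)\|<\delta$ throughout. The property is unaffected by a translation or a positive scaling of $\xi$.

**Lemma 4.3.** *A scalar function $U$ is blocked if there are $p_1<p_2$, $\delta>0$, and numbers $\rho_\pm\ge0$ on opposite sides of some $\rho_0$ such that*

$$\begin{aligned}U&\ge\delta&&\text{on }[p_1,\infty[\,\times\{\rho_+\}\text{ and on the segment from }(p_1,\rho_+)\text{ to }(p_1,\rho_0),\\ U&\le-\delta&&\text{on }]-\infty,p_2]\times\{\rho_-\}\text{ and on the segment from }(p_2,\rho_-)\text{ to }(p_2,\rho_0).\end{aligned}$$

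*Proof.* A continuous curve with $|U|<\delta$ has $p(\rho_+)<p_1$, and hence $p(\rho_0)<p_1$. Likewise $p(\rho_-)>p_2$ gives $p(\rho_0)>p_2$. This is impossible. ◊

**Theorem 4.4.** *Let $\xi$ be a random $n$-vector which is not almost surely constant. Assume one of the following:*

a) *$n=1$, and $\xi$ is not normal;*

b) *$n=2$.*

*Then there is a function $g$ subject to I and to*

$$g_i(y)\operatorname{sign}y_i\ge\text{const}>0\quad\text{for large }|y_i|,\qquad i=1,\dots,n, \tag{4.7}$$

*with the following property. Let $c$ lie in a suitable neighborhood of 0, and let $\eta$ be any continuous function. For all large $\sigma$ and all small $\varepsilon$, problem (4.6) has a solution, but with high probability (1.3) has no continuous solution on $[0,1]$. In case* a), *III, IV and $\Gamma_-<\gamma<\Gamma_+$ hold as well.*

*Proof.* 1) For small $c$, (4.7) gives the $i$-th component of the single shooting function opposite signs on the faces $y_i=\pm M$ of a large cube. A solution thus exists by the Poincaré–Miranda theorem.

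Since $L=0$, Lemma 2.2 and (4.1) give

$$\varepsilon^{-1}K_m(\zeta,\rho/\sigma)=U(\zeta,\rho)-c+O(R/\sigma+\varepsilon+d_m),$$

uniformly for $\zeta\in\mathbb R^n$ and $0\le\rho\le R$. By Lemma 2.1 it therefore suffices to construct $g$ so that $U$ is blocked.

2) *Case* a). All functions added below are smooth with compactly supported derivatives. Thus $U_\rho=\mathbb E[\xi g'(p+\rho\xi)]$ exists and is continuous for $\rho>0$, without any moment condition on $\xi$.

Let $g_0$ be smooth and nondecreasing, equal to $p^3$ near 0, and constant near $\pm\infty$. Choose $b_0,b_1,b_2\in C_c^\infty$ with $b_i^{(l)}(0)=\delta_{il}$ for $i,l=0,1,2$. As $\rho_0\to0$, the function $\mathbb E\,g_0(\cdot+\rho_0\xi)$ tends to $g_0$ uniformly with three derivatives, and the matrix $\big(\mathbb E\,b_i^{(l)}(\rho_0\xi)\big)$ tends to the identity.

Fix a small $\rho_0>0$. Adding a small combination of the $b_i$ to $g_0$ then produces a $g$ for which $P:=U(\cdot,\rho_0)$ is close to $g_0$ in this sense and satisfies $P(0)=P'(0)=P''(0)=0$. In particular $P'''>0$ on a fixed neighborhood of 0. Consequently

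$$\inf_{|p|\ge r}P(p)\operatorname{sign}p>0\qquad\text{for every }r>0. \tag{4.8}$$

Let $\nu$ be the distribution of $\rho_0\xi$. There is a $q\in C_c^\infty$ with

$$\int q\,d\nu=\int q'\,d\nu=0,\qquad\int t\,q(t)\,d\nu(t)\ne0 .$$

Otherwise the third functional would be a linear combination of the first two. This means $(t-a_0)\nu=-a_1\nu'$ in the sense of distributions, with real $a_0,a_1$. For $a_1=0$, $\nu$ is a point mass. For $a_1\ne0$, it has a density proportional to $e^{-(t-a_0)^2/(2a_1)}$ and is normal (this is Stein's characterization [16]). Both cases are excluded.

Let $b$ be the primitive of $q$ with $\int b\,d\nu=0$. Adding a small multiple of $b$ to $g$ preserves the triple zero of $P$ and (4.8). In this way one achieves

$$U_\rho(0,\rho_0)\ne0 .$$

Choose $0<r<\rho_0$ such that $U_\rho\neq0$ on the square $|p|\le r$, $|\rho-\rho_0|\le r$. Take $\rho_\pm$ in this range on opposite sides of $\rho_0$, with $\rho_+$ on the side toward which $U$ increases. As $\rho\to\rho_0$, $U(\cdot,\rho)$ tends to $P$ uniformly. If $\rho_\pm$ are close enough to $\rho_0$, then (4.8) and continuity give

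$$\inf_{p\ge-r_1}U(p,\rho_+)>0>\sup_{p\le r_1}U(p,\rho_-) \tag{4.9}$$

for some $0<r_1\le r$.

Finally, subtract from $g$ a small positive multiple of $b_1-\int b_1\,d\nu$. This preserves (4.9) and the sign of $U_\rho$ on the square, while now $P(0)=0$ and $P'(0)<0$. Hence there are $-r_1<p_1<0<p_2<r_1$ with $P(p_1)>0>P(p_2)$. By the monotonicity of $U$ in $\rho$, Lemma 4.3 applies. The limits of $g$ at $\pm\infty$ exist and are close to those of $g_0$, which gives (4.7) and IV.

3) *Case* b). One component of $\xi$, say the second, is not constant. If it is not normal, take $g_1:=\arctan y_1$, and let $g_2(y_2)$ be the function from case a).

Otherwise this component may be assumed standard normal. Let $a$ be smooth and odd, with $a(-1)=\frac18$, $a\ge-\frac18$ on $[-1,\infty[$, and $a(t)=2$ for large $t$. For small $\vartheta>0$ put

$$g_1(y):=a(\vartheta y_1)+\cos y_2-\tfrac12,\qquad g_2(y):=\arctan y_2 .$$

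Then (4.7) holds. As $\vartheta\to0$,

$$U_1(t/\vartheta,0,\rho)\to a(t)+e^{-\rho^2/2}-\tfrac12,$$

uniformly for $t\in\mathbb R$ and bounded $\rho$. Define $\rho_+,\rho_0,\rho_-$ by $e^{-\rho^2/2}=1,\frac12,\frac14$. The limit function satisfies the conditions of Lemma 4.3 with the abscissae $-1,1$ and $\delta=\frac18$. For small $\vartheta$, no continuous curve on $[0,\rho_-]$ can therefore satisfy $|U_1(p_1(\rho),0,\rho)|<\frac1{16}$.

The component $U_2$ is odd and strictly increasing in $p_2$. For sufficiently small $\delta\le\frac1{32}$, the inequality $|U_2|<\delta$ thus forces $|p_2|\le\frac1{32}$ on $[0,\rho_-]$. Since $U_1$ has Lipschitz constant 1 in $p_2$, the function $U$ is blocked. ◊

*Remark.* The uniqueness theorems of [3, 18] characterize the Gaussian among smooth kernels by the absence of newly created zeros. Part a) needs no density, symmetry, or moments. It also gives the stronger conclusion that every continuation in $\rho$ is obstructed, for an open set of right-hand sides.

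## 5. Numerical Realization of the Path

The damped Newton method reads

$$s^{(k+1)}=s^{(k)}+\lambda_k\Delta s^{(k)},\qquad\Delta s^{(k)}=-J(s^{(k)})^{-1}F(s^{(k)}),\qquad s^{(0)}=s^0 .$$

The *natural monotonicity test* of [6] requires, unless $s^{(k)}$ is already a solution, that

$$\|J(s^{(k)})^{-1}F(s^{(k+1)})\|<\|\Delta s^{(k)}\|. \tag{5.1}$$

It remains to be shown that neither the many nodes nor the ill-conditioning force the damping factors toward zero.

**Theorem 5.1.** *Let the situation be that of Theorem 4.2, or that of Theorem 3.1 a) with normal $\xi$. There is a constant $\Omega\ge1$, independent of $m$ and (in the first case) of $\varepsilon\le\varepsilon_0$, such that the following holds with high probability. Let $0<\lambda\le1/(32\Omega^2)$, and let*

$$\lambda_k=\lambda\quad\text{for }k<\lambda^{-1}\ln(8\Omega),\qquad\lambda_k=1\quad\text{afterwards}.$$

*Then every step passes the test (5.1), and the iterates converge quadratically to the end point $s^*$ of the Newton path.*

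*Proof.* The norm $|s|:=(h\sum_j\|s_j\|^2)^{1/2}$ and its operator norm are used. This does not alter (5.1).

1) The variational equation gives

$$\|G_j\|\le e^{Ch},\qquad\|G_j(s_j')-G_j(s_j'')\|\le C\varepsilon h\min\{1,\|s_j'-s_j''\|\}.$$

The system $J(s)u=b$ is equivalent to

$$Eu_1=b_{m-1}+\sum_{j\le m-2}BG_{m-1}\cdots G_{j+1}b_j,\qquad u_{j+1}=G_ju_j-b_j .$$

On the path $\|E^{-1}\|\le C/\varepsilon$, by Theorem 4.2 or by (2.5). Hence $\max_j\|u_j\|\le C\varepsilon^{-1}\sum_j\|b_j\|$. By the Cauchy–Schwarz inequality there is an $\omega>0$, independent of $m$ and $\varepsilon$, such that

$$|J(s)^{-1}(J(s')-J(s''))|\le\omega\min\{1,|s'-s''|\} \tag{5.2}$$

for $s$ on the path and arbitrary $s',s''$.

Now replace $F$ by $J(s^*)^{-1}F$, which changes neither the iterates nor the test. By (5.2), $J$ has Lipschitz constant $\omega$. With $\beta:=1+\omega$, one has $|J|\le\beta$ everywhere and $|J^{-1}|\le\beta$ on the path.

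The vectors $s_j^*$ are uniformly bounded, and $h\sum_j\|\xi_j\|^2\le C$ with high probability by Chernoff's bound. Thus $|F(s^0)|\le\beta|s^0-s^*|\le\alpha$ with a constant $\alpha$. Enlarge $\alpha$ so that $\Omega:=\alpha\beta^2\omega\ge1$, and put $r:=1/(4\beta\omega)$. Then $|ds/d\mu|\le\alpha\beta=4\Omega r$. For $|s-s(\mu)|\le2r$,

$$|J(s)^{-1}|\le2\beta,\qquad|s-s(\mu)|\le2\beta\,|F(s)-\mu F(s^0)|. \tag{5.3}$$

2) For the damped steps let $\mu_k:=(1-\lambda)^k$ and $R_k:=F(s^{(k)})-\mu_kF(s^0)$. It is claimed that

$$|s^{(k)}-s(\mu_k)|\le r,\qquad|R_k|\le16\alpha\Omega\lambda\,\mu_k(1-\mu_k). \tag{5.4}$$

This is true for $k=0$. If it is true for $k$, then $|R_k|\le\alpha\mu_k/2$ and $|\Delta s^{(k)}|\le4\alpha\beta\mu_k$. Taylor's formula gives

$$|R_{k+1}-(1-\lambda)R_k|\le\tfrac12\omega\lambda^2|\Delta s^{(k)}|^2\le8\alpha\Omega\lambda^2\mu_k^2\le16\alpha\Omega\lambda\,\mu_{k+1}(\mu_k-\mu_{k+1}).$$

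This proves the second inequality for $k+1$. Moreover,

$$|s^{(k+1)}-s(\mu_{k+1})|\le r+5\alpha\beta\lambda\le2r .$$

By (5.3) this distance is in fact at most $2\beta|R_{k+1}|\le32\Omega^2\lambda r\le r$. So (5.4) holds. The same Taylor estimate yields

$$|J(s^{(k)})^{-1}F(s^{(k+1)})|\le(1-\lambda+4\Omega\lambda^2)\,|\Delta s^{(k)}|\le(1-\lambda/2)\,|\Delta s^{(k)}| .$$

3) Let $e_k:=|s^{(k)}-s^*|$. At the end of the damped phase $\mu_k\le1/(8\Omega)$, so that

$$e_k\le2\beta|R_k|+\alpha\beta\mu_k\le8\Omega r\mu_k\le r .$$

From then on $e_{k+1}\le\beta\omega e_k^2\le e_k/4$ and $|\Delta s^{(k)}|\le5r/4$. Hence

$$|J(s^{(k)})^{-1}F(s^{(k+1)})|\le\beta\omega|\Delta s^{(k)}|^2\le\tfrac5{16}|\Delta s^{(k)}| .\qquad◊$$

*Remark.* The theorem does not cover strategies that accept a large first step. A full step removes the noise at once, and with it the smoothing.

## 6. Examples

The following examples are analytical. No numerical experiments are reported.

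**Example 1.** Consider (4.6) with $n=1$, $|c|<\pi/2$, standard normal $\xi$, and

$$g(y)=\arctan y+\frac{2\sin y}{1+y^2}.$$

After division by $\varepsilon$, the single shooting function is $g-c+O(\varepsilon)$, uniformly on $\mathbb R$. Its Newton path can be regular only if this function is monotone between the starting value and a zero. For small $\varepsilon$ the zeros lie in a fixed bounded set, whereas $g'$ changes its sign infinitely often in both directions. The successful starting values therefore lie in a bounded interval independent of $\varepsilon$. By Lemma 2.1 the same is true for continuous starting trajectories with any number of nodes.

For almost every $c$, large $\sigma$, and $\varepsilon\le\varepsilon_0(\sigma)$, Theorem 4.2 gives the following comparison.

| initial data | probability of a regular Newton path |
|---|---|
| $s_1^0=\sigma\xi_1$, single shooting | $O(1/\sigma)$ |
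| $s_1^0=\sigma\xi_1$, continuous trajectory, any $m$ | $O(1/\sigma)$ |
| $s_j^0=\sigma\xi_j$, independent at all nodes | at least $1-Ce^{-\kappa m}$ |

**Example 2.** Consider the resonant oscillator

$$u''+l^2\pi^2u=\varepsilon\,(q(u)-e(x)),\qquad u(0)=0,\quad u(1)=\varepsilon c,\qquad l=1,2,\dots$$

Let $q$ and $e$ be bounded with two bounded continuous derivatives, and let $q$ have distinct limits at $\pm\infty$. For $y=(u,u')$ the null function is a multiple of $(\sin l\pi x,\ l\pi\cos l\pi x)$. Up to normalization,

$$\Gamma(p)=\int_0^1\big(q(p\sin l\pi x)-e(x)\big)\sin l\pi x\,dx .$$

Assumption IV follows by dominated convergence, after a suitable choice of the sign of $w$. Theorems 4.2 and 5.1 thus apply for almost every $c$ in the Landesman–Lazer interval, however often $q$ oscillates.

## Conclusion

Additional nodes leave the Newton path of a continuous starting trajectory unchanged, but with independent random values they smooth the problem along the path. For weakly nonlinear Landesman–Lazer problems of rank defect one and almost every admissible right-hand side, strong normal noise along the null function removes all singular Jacobians from the path with high probability. No other nondegenerate distribution does so for all these problems, and none does so for rank defect two. The result is asymptotic: explicit thresholds for $\sigma$, $\varepsilon$, and $m$ have not been derived. For strongly nonlinear problems Theorem 3.1 refers the question to the averaged homotopy, whose regularity has to be examined in each case.

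## References

1. Albersmeyer, J., Diehl, M.: The lifted Newton method and its application in optimization. SIAM J. Optim. **20**, 1655–1684 (2010)
2. Allgower, E. L., Böhmer, K., Potra, F. A., Rheinboldt, W. C.: A mesh-independence principle for operator equations and their discretizations. SIAM J. Numer. Anal. **23**, 160–169 (1986)
3. Babaud, J., Witkin, A. P., Baudin, M., Duda, R. O.: Uniqueness of the Gaussian kernel for scale-space filtering. IEEE Trans. Pattern Anal. Mach. Intell. **8**, 26–33 (1986)
4. Branin, F. H.: Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. IBM J. Res. Develop. **16**, 504–522 (1972)
5. Chow, S.-N., Mallet-Paret, J., Yorke, J. A.: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. **32**, 887–899 (1978)
6. Deuflhard, P.: A modified Newton method for the solution of ill-conditioned systems of nonlinear equations with application to multiple shooting. Numer. Math. **22**, 289–315 (1974)
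7. Deuflhard, P.: Newton methods for nonlinear problems. Affine invariance and adaptive algorithms. Berlin: Springer 2004
8. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
9. Khas'minskii, R. Z.: On stochastic processes defined by differential equations with a small parameter. Theory Probab. Appl. **11**, 211–228 (1966)
10. Kratzer, M.: Stepsize control for Newton's method in the presence of singularities. arXiv:1307.8411 (2013)
11. Landesman, E. M., Lazer, A. C.: Nonlinear perturbations of linear elliptic boundary value problems at resonance. J. Math. Mech. **19**, 609–623 (1970)
12. Moré, J. J., Wu, Z.: Global continuation for distance geometry problems. SIAM J. Optim. **7**, 814–836 (1997)
13. Piela, L., Kostrowicki, J., Scheraga, H. A.: The multiple-minima problem in the conformational analysis of molecules. Deformation of the potential energy hypersurface by the diffusion equation method. J. Phys. Chem. **93**, 3339–3346 (1989)
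14. Potschka, A.: Backward step control for global Newton-type methods. SIAM J. Numer. Anal. **54**, 361–387 (2016)
15. Smale, S.: A convergent process of price adjustment and global Newton methods. J. Math. Econom. **3**, 107–120 (1976)
16. Stein, C.: A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proc. Sixth Berkeley Symp. Math. Statist. Probab. **2**, 583–602 (1972)
17. Weiss, R.: The convergence of shooting methods. BIT **13**, 470–475 (1973)
18. Yuille, A. L., Poggio, T. A.: Scaling theorems for zero crossings. IEEE Trans. Pattern Anal. Mach. Intell. **8**, 15–25 (1986)
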